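# Multicast Topology Inference under Fluctuating and Correlated Load: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract—** The joint loss and utilization algorithm of Duffield, Horowitz and Lo Presti is consistent on binary multicast trees whose links are independent and have fixed characteristics. We give a polynomial-time algorithm that uses the same measurements on arbitrary logical trees and tolerates changing load. The link probabilities may change at every probe, jointly and by any rule, provided each stays within a range and the links are independent given their current probabilities.

When all links share known ranges, we find the exact limit of inference from these measurements. Every tree can be recovered if and only if, for loss or for delay conditioned on reception, the range $[\alpha^-,\alpha^+]$ of the success probability satisfies $\alpha^+<1$ and $(\alpha^+/\alpha^--1)^2+(\alpha^+)^2\le1$. When the ranges are unknown and differ between links, and only a bound of at most $32/27$ on $\alpha^+/\alpha^-$ is given, we prove consistency under a condition that is optimal to leading order for small fluctuations. This result includes the classical setting. We also show that the earlier algorithm can fail where ours succeeds.

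**Keywords.** End-to-end measurements, Topology Discovery, Correlated Loss, Nonstationarity, Identifiability.

## I. INTRODUCTION

**Background and Motivation.** Receivers of a multicast probe that lie behind a common link share the loss and delay incurred there. Ratnasamy and McCanne [2] used this effect to group receivers into a tree, and Duffield, Horowitz, Lo Presti and Towsley [3] proved that the grouping is consistent. Duffield, Horowitz and Lo Presti [1] then combined loss with link utilization. Their algorithm JBT decides at each step which of the two measures to trust. Their main theorem [1, Theorem 3] states that, with probability one, JBT returns the true binary tree once enough probes have been sent.

That theorem assumes independent links and a fixed law for the probes. Real load changes during a measurement, and traffic that crosses several links changes them together. The network simulations in [1] show both spatial and temporal correlation, and the effect of correlation is left there for further study.

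Later work strengthened the theory in several ways. Ni and Tatikonda [4] fuse different measures into one additive metric and obtain exponential error bounds. Bhamidi, Rajagopal and Roch [5] recover the tree from polylogarithmically many delay samples. Both keep the independence of the links. The closest work on dependence is that of Bowden and Veitch [6]. They give classes of spatially dependent loss models, defined by structural conditions on the joint law, in which the topology is identifiable. We restrict the size of the fluctuations instead, and leave their pattern in space and time free. We do not claim that our class contains theirs.

Changing load produces a mixture of laws on one tree, and such mixtures have been studied in phylogenetics. They can make the topology unidentifiable [7], [8], [9]. Štefankovič and Vigoda [8] prove a duality between ambiguous mixtures and linear tests, and give a test for a restricted two-state model on four leaves. Matsen, Mossel and Steel [10] describe the mixture polytopes of the symmetric two-state model. These results concern other Markov models. To our knowledge, no exact threshold was known for multicast measurements.

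**Contribution.** We use two measures: loss, and delay conditioned on reception. For either one, let the success probability of a link range over $[\alpha^-,\alpha^+]$, and put $g=\alpha^+/\alpha^-$. Links are independent given their current probabilities, which may be chosen by an adversary who sees the past.

1. *Unknown ranges* (Theorem 2). Suppose a bound $g\le32/27$ is known for each measure used. Our algorithm is consistent on any tree in which each interior link satisfies $\alpha^+<\kappa(g)^2$ for at least one of these measures. Here $\kappa(g)^2=1-\frac12(g-1)^2+O((g-1)^3)$ is explicit, and the constant $\frac12$ is optimal. The case $g=1$ gives the conclusion of [1, Theorem 3], for general trees as well as binary ones.

2. *Known common ranges* (Theorem 3 and Corollary 1). We determine exactly when recovery from loss and utilization indicators is possible, for each bound on the height of the tree. With no bound on the height, the condition is that one of the measures satisfies
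$$\alpha^+<1\quad\text{and}\quad(g-1)^2+(\alpha^+)^2\le1. \tag{1}$$
For example, loss rates may move arbitrarily between 1% and 13%. JBT can fail in this range (Proposition 1).

3. *Number of probes* (Theorem 4). Suppose the ranges are common and known, (1) holds strictly, and the relevant per-link success probability stays above $1/2$. Then polynomially many probes suffice for trees of logarithmic height.

The main tool is a statistic that reports whether a probe entered a subtree, and whose mean depends only weakly on the load there. It is built recursively, so that the errors of two children enter only through their product. This cancellation is the principle of doubly robust estimation [12], and recursive estimation of hidden states is familiar from phylogenetics [11]. We show by a matching construction that, for known common ranges, our recursion cannot be improved.

**Implementation Requirement.** Each receiver reports whether a probe arrived, and whether it arrived without queueing delay. As in the theorem of [1], we take these two indicators to be observed exactly.

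**Structure of the Paper.** Section II gives the model. Section III reduces reconstruction to a family of tests. Section IV presents the joint algorithm. Section V establishes the exact threshold, makes the comparison with JBT, and bounds the number of probes. Section VI concludes. The longer proofs are in the Appendix.

## II. MODEL & INFERENCE

**Tree Model.** The logical tree $\mathcal T$ has root $0$, the source, whose only child is called the *top node*. The leaves form the set $R$ of receivers, with $r=|R|\ge2$. All remaining nodes have at least two children. The parent of $k$ is $f(k)$, and link $k$ joins $f(k)$ to $k$. We write $j\succ k$ if $j\ne0$ is a proper ancestor of $k$, and $j\succeq k$ if also $j=k$ is allowed.

Let $R(k)$ be the set of receivers at or below $k$, and let $R(U)=\bigcup_{k\in U}R(k)$. Link $k$ is *interior* if $k$ is neither a receiver nor the top node. The height $h(k)$ is the largest number of links from $k$ down to a receiver. The height of $\mathcal T$ is that of its top node.

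**Delay and Loss Model.** For each probe, link $k$ has two bits. The bit $\xi_l(k)$ is 1 if the link would transmit the probe. The bit $\xi_d(k)$ is 1 if a transmitted probe would meet no queueing delay. The loss and utilization processes are
$$X_l(k)=\prod_{j\succeq k}\xi_l(j),\qquad X_u(k)=\prod_{j\succeq k}\xi_l(j)\xi_d(j).$$
The outcome of a probe is $(X_l(k),X_u(k))_{k\in R}$, which takes at most $3^r$ values.

A *load state* is a vector $\alpha=(\alpha_l(k),\alpha_d(k))_k$. In state $\alpha$ all bits are independent, and $\mathsf P[\xi_M(k)=1]=\alpha_M(k)$ for $M\in\{l,d\}$. Let $P_\alpha$ be the law of the outcome. The model of [1] is that of a single fixed state, with $\alpha_u=\alpha_l\alpha_d>0$ and $\alpha_l<1$.

**Fluctuating Load.** Each link has ranges $[\alpha_M^-(k),\alpha_M^+(k)]\subset(0,1]$ for $M\in\{l,d\}$. Before probe $m$ is sent, a *load rule* chooses a state $\alpha^{(m)}$ within these ranges. The rule may be random and may depend on all earlier states and bits. Given the past and $\alpha^{(m)}$, the bits of probe $m$ have the law of state $\alpha^{(m)}$. Neither the rule nor the states are observed, and no stationarity is assumed.

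An estimator $\mathcal T^{(n)}$ based on $n$ probes is *uniformly consistent* on $\mathcal T$ if
$$\mathsf P[\mathcal T^{(n)}\ne\mathcal T]\le Ce^{-c\sqrt n}$$
for all $n$, with constants $c,C>0$ that do not depend on the load rule. By the Borel–Cantelli lemma, it then equals $\mathcal T$ for all large $n$ with probability one.

**Reduction to a Single Measure.** Let $\mathcal K$ be the set of mixtures of the laws $P_\alpha$, with $\alpha$ within the ranges. This set is compact and convex. For a law $P$ on outcomes, let $P_l$ be the law of $(X_l(k))_{k\in R}$. Let $P_d$ be the law of $(X_u(k))_{k\in R}$ conditioned on all receivers getting the probe.

In a *single-measure model* with parameters $a=(a(k))_k$, each link $k$ passes the probe independently with probability $a(k)$. We write $X(k)=1$ if the probe reaches $k$.

*Lemma 1:* (i) If $P\in\mathcal K$, then $P_M$ is a mixture of single-measure models with $a(k)\in[\alpha^-_M(k),\alpha^+_M(k)]$.

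(ii) Under any load rule, the empirical law $P^{(n)}$ of $n$ outcomes satisfies
$$\mathsf P\Big[\min_{P\in\mathcal K}\|P^{(n)}-P\|_\infty>t\Big]\le2\cdot3^re^{-2nt^2}.$$

*Proof.* Part (i) is clear for $M=l$. All receivers get the probe exactly when $\xi_l\equiv1$. Conditioning on this event reweights the states by $\prod_k\alpha_l(k)>0$ and, in each state, leaves the law of $\xi_d$ unchanged. On this event $X_u(k)=\prod_{j\succeq k}\xi_d(j)$. This proves (i) for $M=d$.

For (ii), the law $\bar P=\frac1n\sum_mP_{\alpha^{(m)}}$ lies in $\mathcal K$. Each coordinate of $n(P^{(n)}-\bar P)$ is a sum of martingale differences, each conditionally confined to an interval of length 1. Apply the Azuma–Hoeffding inequality [14] and a union bound. ∎

We drop the subscript $M$ when only one measure is involved.

## III. TOPOLOGY INFERENCE FROM WITNESSED TESTS

**Detectors.** A *detector* for node $k$ is a real function $F_k$ of $(X(v))_{v\in R(k)}$ that vanishes when all these bits are zero. Its *response* is
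$$x_k(a)=\mathsf E_a[F_k\mid X(f(k))=1].$$
If the response is positive throughout the ranges, its *spread* is $\max_ax_k(a)/\min_ax_k(a)$.

Let $i,j$ be two children of $k$. Given that the probe reaches $k$, the detectors $F_i$ and $F_j$ are independent. Hence
$$G_{ij}=F_i+F_j-F_iF_j\quad\text{is a detector for $k$ with response}\quad a(k)\big[1-(1-x_i)(1-x_j)\big]. \tag{2}$$
If $x_i$ and $x_j$ are near 1, the bracket equals 1 up to a second-order error. This prevents fluctuations from accumulating over the levels of the tree.

Whenever we build a detector from two children, we take the two whose receiver sets have the smallest minimum labels.

**Witnesses.** Let $i,j$ be nodes with disjoint receiver sets. A *witness pair* consists of receivers $w,w'\notin R(i)\cup R(j)$, possibly equal. We also write $W$ for the event $\{X(w)=X(w')=1\}$. Two kinds of pair matter.

- $W$ is *exposing* if each of $R(f(i))$ and $R(f(j))$ contains a witness.
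- $W$ is *external* if $f(i)=f(j)=k$ and neither witness lies in $R(k)$. Link $k$ is then interior.

*Lemma 2:* Consider a mixture of single-measure models within the ranges, and let $W$ be exposing or external. There are a law $\mu$ on the parameters and a function $\pi(a)$ such that
$$\mathsf E[F_i\mid W]=\mathsf E_\mu[\pi x_i],\quad\mathsf E[F_j\mid W]=\mathsf E_\mu[\pi x_j],\quad\mathsf E[F_iF_j\mid W]=\mathsf E_\mu[\pi x_ix_j].$$
If $W$ is exposing, then $\pi\equiv1$. If $W$ is external, then $0<\pi\le\alpha^+(k)$.

*Proof.* Fix $a$. The event $W$ says that all links on the paths to the witnesses pass the probe. These paths avoid links $i$, $j$ and all links below them. If $W$ is exposing, it forces the probe to reach $f(i)$ and $f(j)$.

If $W$ is external, then given $W$ the probe reaches $k$ with probability $\pi(a)$. This is the product of $a(v)$ over the links $v\succeq k$ that lie off the witness paths, and link $k$ is one of them.

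In both cases $F_i$ and $F_j$ are independent with means $x_i$ and $x_j$ once their parents are reached, and both vanish otherwise. Take $\mu$ to be the conditional law of $a$ given $W$. ∎

**Deterministic Reconstruction.** Suppose we have a test $\mathrm{shared}(i,j;w,w')$. Call it *correct* if, for the nodes of $\mathcal T$, it is true for every external pair and false for every exposing pair. Its other values are unrestricted.

Call a set $U$ of at least two nodes *closed* if $\mathrm{shared}(i,j;w,w')$ is true for all distinct $i,j\in U$ and all $w,w'\notin R(U)$. Figure 1 gives the grouping procedure.

> 1. Set $S:=R$ and build the detectors of the receivers.
> 2. **while** $|S|>1$ **do**
> 3. For each pair $\{i,j\}\subseteq S$, form the *candidate* $U(i,j)$. It consists of $i$, $j$ and every other $v\in S$ such that $\mathrm{shared}(i,j;w,w)$ is false for some $w\in R(v)$.
> 4. Choose a closed candidate $U$ of smallest size. If there is none, report failure.
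> 5. Create a parent for the nodes of $U$, build its detectors, and put it in $S$ in place of $U$.
> 6. **enddo**
> 7. Join the remaining node to the source.

*Fig. 1. The grouping procedure.*

*Theorem 1:* If the test is correct, the grouping procedure returns $\mathcal T$.

The proof is in the Appendix. The procedure evaluates $O(r^4)$ distinct tests, and the rest of its work is polynomial in $r$. Each test below takes $O(n)$ arithmetic operations.

**Reconstruction from Measurements.** Our tests use a nonempty set $\mathcal M\subseteq\{l,d\}$ of measures. For each $M\in\mathcal M$ there is a statistic $A_M(i,j\mid W)$, computed from a law on outcomes, and a threshold $t_M(i,j)$. Write $A_M^{(n)}$ for the value of the statistic at $P^{(n)}$. We declare $\mathrm{shared}$ true if
$$A_M^{(n)}(i,j\mid W)<t_M(i,j)-n^{-1/4}\quad\text{for at least one }M\in\mathcal M. \tag{3}$$
A statistic that is undefined does not satisfy the inequality.

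*Lemma 3:* Suppose that, for exposing and external pairs, the statistics are obtained from $P$ by a fixed finite sequence of arithmetic operations, with no division by zero when $P\in\mathcal K$. Suppose there is $\gamma>0$ such that, for every $P\in\mathcal K$:

(a) every exposing pair has $A_M\ge t_M$ for all $M\in\mathcal M$;

(b) every external pair has $A_M\le t_M-\gamma$ for some $M\in\mathcal M$.

Then the grouping procedure with test (3) is uniformly consistent.

*Proof.* There are finitely many statistics, and they are smooth on an open set containing the compact set $\mathcal K$. So there are $t_0,\Lambda>0$ such that each changes by at most $\Lambda\|P'-P\|_\infty$ whenever $P\in\mathcal K$ and $\|P'-P\|_\infty\le t_0$.

Let $n$ be so large that $n^{-1/4}<\min(\gamma/2,\Lambda t_0)$. If $P^{(n)}$ is within $n^{-1/4}/\Lambda$ of $\mathcal K$, then (a) and (b) make the test correct, and Theorem 1 applies. By Lemma 1(ii), the remaining event has probability at most $2\cdot3^re^{-2\sqrt n/\Lambda^2}$. ∎

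## IV. A ROBUST JOINT LOSS-UTILIZATION ALGORITHM

In this section the ranges are unknown and may differ from link to link. The algorithm receives $\mathcal M$ and, for each $M\in\mathcal M$, a number $g_M\in[1,32/27]$ such that
$$\alpha_M^+(k)/\alpha^-_M(k)\le g_M\quad\text{for all links }k. \tag{4}$$
The function $(1+e)(1-e^2)$ increases from 1 to $32/27$ on $[0,1/3]$. Define $e=e(g)\in[0,1/3]$ and $\kappa(g)$ by
$$(1+e)(1-e^2)=g,\qquad\kappa(g)=\frac{4(1+e)}{(2+e)^2}. \tag{5}$$
Then $\kappa(1)=1$ and $\kappa(g)^2=1-\frac12(g-1)^2+O((g-1)^3)$.

**The Robust Joint Tree Algorithm (RJT).** Each measure $M$ has its own detectors, with expectations taken under $P_M$. At a receiver, $F_k=X(k)$. At a node $k$ with chosen children $i,j$,
$$F_k=\frac{F_i}{c_i}+\frac{F_j}{c_j}-\frac{F_iF_j}{c_ic_j},\qquad c_i=\frac{\mathsf E[F_iF_j]}{\mathsf E[F_j]},\quad c_j=\frac{\mathsf E[F_iF_j]}{\mathsf E[F_i]}. \tag{6}$$
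The statistic and threshold are
$$A_M(i,j\mid W)=\frac{\mathsf E[F_i\mid W]\,\mathsf E[F_j\mid W]}{\mathsf E[F_iF_j\mid W]},\qquad t_M=\kappa(g_M). \tag{7}$$
RJT is the grouping procedure with test (3), where both (6) and (7) are evaluated at $P^{(n)}$. The ratio (7) has the form used in [1], [3]. It differs by using detectors in place of reception indicators, and by conditioning on witnesses.

*Theorem 2:* Assume (4). Suppose that each interior link $k$ satisfies
$$\alpha_M^+(k)<\kappa(g_M)^2\quad\text{for at least one }M\in\mathcal M. \tag{8}$$
Then RJT is uniformly consistent on $\mathcal T$.

The measure that satisfies (8) may change from link to link. In the model of [1] we may take $g_l=g_d=1$, and (8) then follows from $\alpha_l(k)<1$. So Theorem 2 covers every tree covered by [1, Theorem 3]. It also covers nonbinary trees, with no pruning parameter.

The proof uses two lemmas. The first shows that the spread does not grow with the height.

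*Lemma 4:* If $P\in\mathcal K$, the detectors (6) are well defined, with positive responses of spread at most $1+e$, where $e=e(g)$.

*Proof.* At a receiver the spread is at most $g\le1+e$. Assume the claim for the children $i,j$ of $k$. Let $\pi(a)$ be the probability of reaching $k$. Averaging over the mixture gives $c_i=\mathsf E[\pi x_ix_j]/\mathsf E[\pi x_j]$. This is a weighted mean of $x_i$, so it lies between $\min x_i$ and $\max x_i$.

It follows that $1-x_i/c_i$ lies in an interval $[-p,p']$ with $p,p'\ge0$ and $p+p'\le e$. Likewise $1-x_j/c_j$ lies in an interval $[-q,q']$ with $q,q'\ge 0$ and $q+q'\le e$. Their product lies in $[-N,N']$, where
$$N=\max(pq',p'q),\qquad N'=\max(pq,p'q').$$
Each of the four possible values of $N+N'$ factors, as in $pq'+pq=p(q+q')$. Hence $N+N'\le e^2$.

By (2), the response of $F_k$ is $a(k)$ times a number in $[1-N',1+N]$. It is therefore positive, and its spread is at most
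$$g\Big(1+\frac{N+N'}{1-N'}\Big)\le\frac g{1-e^2}=1+e.\qquad∎$$

The second lemma is a classical inequality of Kantorovich type. We include a proof for completeness.

*Lemma 5:* Let $x,y$ be positive random variables, each confined to an interval whose endpoints have ratio at most $\rho$. With $\kappa=4\rho/(1+\rho)^2$,
$$\kappa\le\frac{\mathsf Ex\,\mathsf Ey}{\mathsf E[xy]}\le\frac1\kappa.$$

*Proof.* Rescale both variables into $[1-\eta,1+\eta]$, where $\eta=(\rho-1)/(\rho+1)$. Note that $\kappa=1-\eta^2$. From $(x-1)^2\le\eta^2$ we get $\mathsf Ex^2\le2\mathsf Ex-\kappa\le(\mathsf Ex)^2/\kappa$, and likewise for $y$. The Cauchy–Schwarz inequality gives the lower bound.

For the upper bound put $m=(\mathsf Ex+\mathsf Ey)/2$. Let $b=1-\eta$ if $m\le1$, and $b=1+\eta$ otherwise. Since $(x-b)(y-b)\ge0$, we have $\mathsf E[xy]\ge2bm-b^2$. The concave function $z\mapsto2bz-b^2-\kappa z^2$ is nonnegative at $z=1$ and $z=b$, hence at $z=m$. So $\mathsf E[xy]\ge\kappa m^2\ge\kappa\,\mathsf Ex\,\mathsf Ey$. ∎

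*Proof of Theorem 2:* Fix $P\in\mathcal K$ and $M\in\mathcal M$, and write $\kappa=\kappa(g_M)$. By Lemma 4, we may apply Lemma 5 to $x_i,x_j$ with $\rho=1+e(g_M)$. For an exposing pair, Lemma 2 gives $A_M\ge\kappa$.

For an external pair, let $\mathsf E'$ denote expectation under $\mu$ reweighted by $\pi$. Then
$$A_M=\mathsf E_\mu[\pi]\,\frac{\mathsf E'x_i\,\mathsf E'x_j}{\mathsf E'[x_ix_j]}\le\frac{\alpha^+_M(k)}{\kappa}.$$
By (8), for some $M$ this bound is below $\kappa$ by a margin that does not depend on $P$. All denominators are positive on $\mathcal K$, so Lemma 3 applies. ∎

## V. ANALYSIS OF CLASSIFIER PERFORMANCE

From now on all links have the same ranges $[\alpha_M^-,\alpha_M^+]$, known to the estimator, and $g_M=\alpha_M^+/\alpha_M^-$. No upper bound on $g_M$ is imposed.

### A. The Exact Threshold

For each measure define
$$\sigma(\rho)=\frac12\Big(\rho+\frac1\rho\Big),\qquad\rho_0=g,\qquad\rho_{h+1}=g\,\sigma(\rho_h),\qquad\eta_h=\frac{\rho_h-1}{\rho_h+1}. \tag{9}$$
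Since $\sigma$ is increasing on $[1,\infty)$, the sequences $\rho_h$ and $\eta_h$ are nondecreasing. Also $\sigma(\rho_h)=(1+\eta_h^2)/(1-\eta_h^2)$.

Knowing the ranges lets us normalize the detectors exactly. At a receiver put $F_k=2X(k)/(\alpha^-+\alpha^+)$. At a node $k$ of height $h+1$ with chosen children $i,j$, put
$$F_k=\frac{2G_{ij}}{\alpha^-(1-\eta_h^2)+\alpha^+(1+\eta_h^2)}. \tag{10}$$
Use the statistic $A_M(i,j\mid W)=\mathsf E[G_{ij}\mid W]$, the threshold $t_M=1-\eta_{h(i)}\eta_{h(j)}$, and $\mathcal M=\{l,d\}$. We call the resulting algorithm RJT-K.

*Theorem 3:* Fix $H\ge2$.

(i) If $\alpha_M^+\,\sigma(\rho_{M,H-2})<1$ for at least one $M\in\{l,d\}$, then RJT-K is uniformly consistent on every tree of height at most $H$.

(ii) Otherwise there are two different binary trees of height $H$ on the same receivers, each with i.i.d. load states within the ranges, whose outcome sequences have the same law. For every $n$, any estimator based on these outcomes then errs with probability at least $1/2$ on one of the two trees.

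*Proof of (i).* We claim that
$$|x_k-1|\le\eta_{h(k)}\quad\text{throughout the ranges.} \tag{11}$$
This holds at the receivers. Let $k$ have height $h+1$, and assume (11) for its children. By (2), the response of $G_{ij}$ lies in $[\alpha^-(1-\eta_h^2),\alpha^+(1+\eta_h^2)]$. The endpoints have ratio $\rho_{h+1}$, and (10) divides by the midpoint. This proves (11).

Lemma 2 gives $A_M=\mathsf E_\mu[\pi(1-(1-x_i)(1-x_j))]$. For an exposing pair this is at least $t_M$. For an external pair, $i$ and $j$ have height at most $H-2$. Thus for the measure in the hypothesis,
$$A_M\le\alpha^+(1+\eta_{H-2}^2)<1-\eta_{H-2}^2\le t_M.$$
Lemma 3 applies. ∎

Part (ii) is proved in the Appendix, where the recursion (9) reappears in the construction of indistinguishable mixtures.

*Corollary 1:* If at least one measure satisfies (1), then RJT-K is uniformly consistent on every tree. If neither does, no estimator based on loss and utilization indicators is consistent on all binary trees.

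*Proof.* We show that a measure satisfies $\alpha^+\sigma(\rho_h)<1$ for all $h$ exactly when it satisfies (1). If $g=1$, then $\rho_h\equiv1$ and both conditions say $\alpha^+<1$. If $g\ge2$, then $\rho_{h+1}\ge\rho_h+1/\rho_h$, so $\rho_h\to\infty$ and both conditions fail.

For $1\le g<2$, the map $g\sigma$ is a strictly increasing contraction of $[1,\infty)$. Its fixed point satisfies
$$\rho_*=\sqrt{\frac g{2-g}},\qquad\sigma(\rho_*)=\frac1{\sqrt{1-(g-1)^2}}. \tag{12}$$
If $1<g<2$, then $\rho_0=g\sigma(1)<\rho_*$, so $\rho_h$ converges to $\rho_*$ from strictly below. The condition for all $h$ is then $\alpha^+\sigma(\rho_*)\le1$, which is (1).

If both measures violate (1), then by monotonicity both violate the hypothesis of Theorem 3(i) for all large $H$. Theorem 3(ii) then applies. ∎

The corollary also shows how close Theorem 2 is to optimal. Common ranges are a special case of (4). So for $g>1$, no algorithm allows $\kappa(g)^2$ in (8) to be replaced by a number larger than
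$$\sqrt{1-(g-1)^2}=1-\tfrac12(g-1)^2+O((g-1)^4).$$
For instance, take loss alone and $g=1.1$. Theorem 2 applies if interior loss rates stay at or above 0.6%. With a floor of 0.5%, no estimator is consistent on all trees.

Conditioning delay on reception can be essential. Let $\alpha_l\in[0.75,0.99]$ and $\alpha_d\in[0.97,0.99]$. The ranges of loss and of utilization, $\alpha_u\in[0.7275,0.9801]$, both violate (1). The range of $\alpha_d$ satisfies it.

### B. Comparison with JBT

Let $\bar X(k)=\max_{v\in R(k)}X(v)$. The single-measure algorithm BT of [1] repeatedly merges the pair that minimizes the empirical version of
$$A(i,j)=\frac{\mathsf P[\bar X(i)=1]\,\mathsf P[\bar X(j)=1]}{\mathsf P[\bar X(i)=\bar X(j)=1]}.$$
JBT finds this pair for both $X_l$ and $X_u$, and merges one of the two.

*Proposition 1:* Let $\alpha_d\equiv1$, and let the loss range satisfy $\alpha^-<\alpha^+<1$. Suppose that either $\alpha^-\le1/2$, or $\alpha^->1/2$ and
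$$\alpha^+\,\sigma\Big(\frac{2-1/\alpha^+}{2-1/\alpha^-}\Big)>1. \tag{13}$$
Then there is a binary tree, with i.i.d. load states, on which BT and JBT are wrong for all large $n$ with probability one.

The proof is in the Appendix. The first case shows that arbitrarily small fluctuations can defeat JBT.

The second case includes loss rates between 1% and 13%, which are the extremes reported across links in the network simulations of [1]. There the left side of (13) exceeds $1.001$, while $(g-1)^2+(\alpha^+)^2<0.9992$. So JBT fails on some tree, and RJT-K succeeds on all trees.

### C. The Number of Probes

The constants in Theorems 2 and 3 depend on the tree, and we have not bounded them. Truncating the recursion (10) gives explicit dependence on the tree. Put $\theta_l=\alpha_l^-$ and $\theta_d=\alpha_l^-\alpha_d^-$.

*Theorem 4:* Suppose that some measure $M$ satisfies $(g_M-1)^2+(\alpha_M^+)^2<1$ and $\theta_M>1/2$. There are a polynomial-time variant of RJT-K and a constant $C$, both depending only on the ranges, with the following property. For every tree of height $H$, every load rule and every $\delta\in(0,1)$, the variant returns $\mathcal T$ with probability at least $1-\delta$ whenever
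$$n\ge C\,\theta_M^{-3H}\log(r/\delta).$$

When $H=O(\log r)$, this is polynomial in $r$. The variant and the proof are in the Appendix.

## VI. CONCLUSIONS

Loss and utilization indicators can determine a multicast topology even when the link characteristics are neither fixed nor independent of each other. For known common ranges, condition (1) is the exact limit, and a polynomial-time algorithm attains it. For unknown link-specific ranges, RJT extends the guarantee of [1] and attains the limit to leading order in $g-1$.

Three questions remain open: the exact threshold for unknown ranges, the number of probes needed when $\theta_M\le1/2$, and the treatment of dependence that persists after conditioning on a load state.

## APPENDIX

**Proof of Theorem 1.** Following [1], call a set $S$ of nonroot nodes a *stratum* if the sets $R(k)$, $k\in S$, partition $R$. The set $R$ is a stratum. A *family* is the complete set of children of some node, when that set is contained in $S$. Replacing a family by its parent gives another stratum. So it suffices to show that, for a stratum with $|S|\ge2$, step 4 chooses a family.

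*If $k$ is a proper ancestor of a member of $S$, there is a family below $k$.* Take a lowest node $k'\preceq k$ that is a proper ancestor of a member of $S$. Neither $k'$ nor any of its ancestors lies in $S$. By the choice of $k'$, no member of $S$ lies strictly below a child of $k'$. Since $S$ covers $R(k')$, all children of $k'$ lie in $S$. In particular, a family exists.

*Every family $U$ is a closed candidate.* Let $i,j\in U$ be distinct. Every witness pair outside $R(U)$ is external, so $U$ is closed. For $v\in S\setminus\{i,j\}$ and $w\in R(v)$, the pair $(w,w)$ is exposing if $v\in U$ and external otherwise. Hence $U(i,j)=U$.

*Every closed set $U\subseteq S$ contains a family.* If $R(f(i))\subseteq R(U)$ for some $i\in U$, then a family below $f(i)$ lies in $U$. Otherwise take distinct $i,j\in U$, and choose $w\in R(f(i))\setminus R(U)$ and $w'\in R(f(j))\setminus R(U)$. This pair is exposing, so the test is false and $U$ is not closed.

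A smallest closed candidate therefore contains a family. That family is itself a closed candidate, so the two are equal. ∎

**Indistinguishable Mixtures.** Let $\mathcal B_h$ be the complete binary tree of height $h$, together with the link entering its highest node. Call a law on its receiver bits *attainable* if it is a mixture of single-measure models with all parameters in $[\alpha^-,\alpha^+]$. Let $\delta_0$ be the point mass at the all-zero vector of the appropriate length. Placing a link with parameter $a$ above a system with law $\delta_0+\Gamma$ produces the law $\delta_0+a\Gamma$.

*Lemma 6:* For each $h$ there is a signed measure $\Delta_h$ such that $\delta_0+t\Delta_h$ is attainable on $\mathcal B_h$ for every $t\in[1-\eta_h,1+\eta_h]$.

*Proof.* For $h=0$, take $\Delta_0=\frac12(\alpha^-+\alpha^+)(\delta_1-\delta_0)$, where $\delta_1$ is the point mass at 1.

For the induction step, write $\Delta=\Delta_h$, $\eta=\eta_h$ and $\sigma=\sigma(\rho_h)$. Draw $(x,y)\in[1-\eta,1+\eta]^2$ at random. Given $(x,y)$, let two copies of $\mathcal B_h$ have independent laws $\delta_0+x\Delta$ and $\delta_0+y\Delta$. The resulting joint law is
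$$\delta_0+\mathsf E[x]\,\Delta\otimes\delta_0+\mathsf E[y]\,\delta_0\otimes\Delta+\mathsf E[xy]\,\Delta\otimes\Delta.$$
Put $\Gamma=\Delta\otimes\delta_0+\delta_0\otimes\Delta+(1-\eta^2)\Delta\otimes\Delta$. Let $s$ be a random sign. We use two choices of $(x,y)$, which lie on the boundary of the convex envelope of a bilinear term [13].

- Take $x=1+\eta s$ and $y=1-\eta s$, with $\mathsf Es=0$. The law is $\delta_0+\Gamma$.
- Take $x=y=1+\eta s$, with $\mathsf Es=-2\eta/(1+\eta^2)$. Then $\mathsf Ex=1/\sigma$ and $\mathsf E[xy]=(1-\eta^2)/\sigma$. The law is $\delta_0+\Gamma/\sigma$.

Give the entering link the parameter $\alpha^+$ in the first case and $\alpha^-$ in the second. By convexity, $\delta_0+z\Gamma$ is attainable on $\mathcal B_{h+1}$ for all $z\in[\alpha^-/\sigma,\alpha^+]$. The endpoints of this interval have ratio $g\sigma=\rho_{h+1}$. Let $\Delta_{h+1}$ be $\Gamma$ times its midpoint. ∎

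Let $\mathcal T_h$ consist of three copies of $\mathcal B_h$, whose highest nodes are named 1, 2 and 3. Nodes 1 and 2 have a common parent $k$, and $k$ and 3 are the children of the top node. Let $\mathcal T_h'$ be obtained by exchanging the receiver labels of copies 2 and 3. These are different binary trees of height $h+2$.

**Proof of Theorem 3(ii).** We construct a mixture whose law is invariant under this exchange. Such a use of symmetry goes back to the ambiguous mixtures of [8].

Put $h=H-2$ and consider one measure. Since $\alpha^+\sigma(\rho_h)\ge1$, there is $\eta\in[0,\eta_h]$ with
$$\alpha^+(1+\eta^2)=1-\eta^2.$$
On $\mathcal T_h$, give link $k$ and the top link the parameter $\alpha^+$. Draw a sign $s$ with $\mathsf Es=-\eta$, and put $x_1=x_3=1+\eta s$ and $x_2=1-\eta s$. Given $s$, let the copies have independent laws $\delta_0+x_i\Delta_h$, as Lemma 6 allows.

Condition on the probe reaching the top node, and expand the law of the receiver bits. For $J\subseteq\{1,2,3\}$, let $c_J$ be the coefficient of the tensor with $\Delta_h$ in the positions $J$ and $\delta_0$ elsewhere. It equals $\mathsf E\prod_{i\in J}x_i$, multiplied by $\alpha^+$ if $J$ meets $\{1,2\}$. Thus
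$$c_{\{2\}}=\alpha^+(1+\eta^2)=1-\eta^2=c_{\{3\}},$$
$$c_{\{1,2\}}=\alpha^+(1-\eta^2)=\alpha^+(1+\eta^2+2\eta\,\mathsf Es)=c_{\{1,3\}}.$$
All other sets $J$ are fixed by the exchange of 2 and 3. The law is therefore invariant under the exchange, and it remains so when the top link is included. Hence the same law is a mixture on both $\mathcal T_h$ and $\mathcal T_h'$.

Carry out this construction independently for the two measures, and independently for each probe. With $X_d(v)=\prod_{j\succeq v}\xi_d(j)$, the pair $(X_l,X_d)$ at the receivers has the same law on both trees. The outcome $(X_l,X_u)=(X_l,X_lX_d)$ is a function of this pair. ∎

**Proof of Proposition 1.** Since $\alpha_d\equiv1$, we have $X_u=X_l$, so JBT also merges a pair minimizing the statistic of BT.

Let $\beta_h^\pm$ be the probability that some receiver of $\mathcal B_h$ is reached when all its parameters equal $\alpha^\pm$. Then $\beta_0^\pm=\alpha^\pm$ and $\beta^\pm_{h+1}=\alpha^\pm\beta^\pm_h(2-\beta^\pm_h)$. Hence $\beta^\pm_h\to\max(0,2-1/\alpha^\pm)$.

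If $\alpha^-\le1/2$, then $\beta_h^+/\beta_h^-\to\infty$. This is immediate when $\alpha^+>1/2$. Otherwise both sequences tend to 0, and their ratio is multiplied at each step by a factor tending to $g>1$. So in either case of the proposition we can fix $h$ with $\alpha^+\sigma(\beta_h^+/\beta_h^-)>1$. With $\eta=(\beta_h^+-\beta_h^-)/(\beta_h^++\beta_h^-)>0$, this reads
$$\frac{\alpha^+}{1-\eta^2}>\frac1{1+\eta^2}.$$

On $\mathcal T_h$, give link $k$ and the top link the parameter $\alpha^+$. Toss a fair coin for each probe. On heads, use $\alpha^+$ throughout copies 1 and 3, and $\alpha^-$ throughout copy 2. On tails, exchange these two values. Then
$$A(1,2)=\frac{(\alpha^+)^2}{1-\eta^2}>\frac{\alpha^+}{1+\eta^2}=A(1,3).$$
Now let $v,v'$ be siblings within copy 3. Given the coin, let $p\le\alpha^+$ be the probability of passing from the top node to their parent. Let $\beta$ be the common response of $\bar X(v)$ and $\bar X(v')$. By the Cauchy–Schwarz inequality,
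$$A(v,v')=\alpha^+\frac{(\mathsf E[p\beta])^2}{\mathsf E[p\beta^2]}\le\alpha^+\,\mathsf Ep\le(\alpha^+)^2<A(1,2).$$

With probability one, these strict inequalities hold for the empirical statistics for all large $n$. To output $\mathcal T_h$, the algorithm must at some step merge 1 and 2. At that step the current set contains either node 3 or a pair of siblings within copy 3. In both cases $\{1,2\}$ is not a minimizing pair. ∎

**Proof of Theorem 4.** Write $\theta=\theta_M$ and $\beta=2-1/\theta$, and let $g,\alpha^\pm$ refer to $M$. Let $X=X_l$ if $M=l$, and $X=X_u$ if $M=d$. Note that $0<\beta\le\theta\le\alpha^-$.

*Truncated detectors.* Run the recursion (9) from $\tilde\rho_0=1/\beta$, and call the results $\tilde\rho_s$ and $\tilde\eta_s$. All $\tilde\rho_s$ are at least $g$. Since $g<2$, they converge to the fixed point $\rho_*$ in (12), and $\alpha^+\sigma(\rho_*)<1$. So we can fix $h$, depending only on the ranges, such that $\eta=\tilde\eta_h$ satisfies
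$$2\gamma:=(1-\eta^2)-\alpha^+(1+\eta^2)>0.$$
Define $F_k^s$ for $0\le s\le h$ as follows.

- If $k$ is a receiver, $F_k^s=2X(k)/(\alpha^-+\alpha^+)$.
- If $k$ is not a receiver, $F_k^0=2\bar X(k)/(1+\beta)$.
- Otherwise $F_k^s$ is given by (10), applied to $F_i^{s-1}$ and $F_j^{s-1}$, with $\tilde\eta_{s-1}$ in place of $\eta_h$.

The recursion for $F_k^h$ involves at most $2^{h+1}$ nodes. It stops at no more than $2^h$ of them, which we call *terminal*.

*The test.* For nodes $i,j$ put $G=F_i^h+F_j^h-F_i^hF_j^h$ and $\tau=1-\eta^2-\gamma$. There is a constant $b\ge\gamma$, depending only on the ranges, with $|G-\tau|\le b$.

If $M=l$, let $E=W$. If $M=d$, let $E$ be the event that $X_u(w)=X_u(w')=1$ and $\bar X_l(v)=1$ for every terminal node $v$ of $F_i^h$ or $F_j^h$. The variant declares $\mathrm{shared}$ true when the sum of $\mathbf 1_E\,(G-\tau)$ over the $n$ probes is negative.

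*Conditional means.* Fix a load state. For a terminal node $v$, let $U_v$ indicate that some path from $f(v)$ through $v$ to a receiver has $\xi_l=1$ on all its links. Define $V_v$ in the same way with $\xi_l\xi_d$ in place of $\xi_l$.

We have $\theta\ge\beta$ and $\theta(1-(1-\beta)^2)=\beta$. Induction on the height therefore gives $\mathsf P[U_v=1]\ge\beta$. When $M=d$, it also gives $\mathsf P[V_v=1]\ge\beta$.

If $M=l$, then $\bar X(v)=U_v\prod_{k\succ v}\xi_l(k)$. So the terminal nodes act as the receivers of a single-measure model. The parameter of a terminal link lies in $[\beta,1]$, and it lies in $[\alpha^-,\alpha^+]$ if $v\in R$.

If $M=d$, the event $E$ imposes three conditions:

- $\xi_l=\xi_d=1$ on the witness paths;
- $\xi_l=1$ on all links strictly above the terminal nodes;
- $U_v=1$ for each terminal node $v$.

Given $E$, the variables $V_v$ are independent of each other and of the bits $\xi_d$ above the terminal nodes. Those bits remain independent, and keep their laws when they lie off the witness paths. On $E$ we have $\bar X(v)=V_v\prod_{k\succ v}\xi_d(k)$. Moreover
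$$\mathsf P[V_v=1\mid E]=\mathsf P[V_v=1]/\mathsf P[U_v=1]\in[\beta,1],$$
and this equals $\alpha_d(v)$ if $v\in R$. So conditioning on $E$ gives a single-measure model of the same kind, conditioned on its witnesses.

In either case, the induction that proved (11) shows that $F_k^s$ has response within $\tilde\eta_s$ of 1. By Lemma 2, in every load state,
$$\mathsf E[G\mid E]\ge\tau+\gamma\ \ \text{for exposing pairs},\qquad\mathsf E[G\mid E]\le\tau-\gamma\ \ \text{for external pairs}.$$

For such pairs, the paths from the source to $w,w',f(i),f(j)$ are covered by three paths of at most $H+1$ links each. Counting also the links and terminal nodes of the two recursions, we get in every load state
$$\mathsf P[E]\ge p_0:=\theta^{3(H+1)+2^{h+2}}\beta^{2^{h+1}}.$$

*Concentration.* Let $Y_m$ be the value of $\mathbf 1_E\,(G-\tau)$ for probe $m$, with the sign reversed if the pair is external. Condition on the past and on $\alpha^{(m)}$, and let $p\ge p_0$ be the conditional probability of $E$. Then $Y_m$ has conditional mean at least $\gamma p$ and conditional second moment at most $b^2p$.

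Put $\lambda=\gamma/(2b^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathsf E\big[e^{-\lambda Y_m}\,\big|\,\text{past},\alpha^{(m)}\big]\le1-\lambda\gamma p+\lambda^2b^2p\le e^{-p_0\gamma^2/(4b^2)}.$$
Iterating and applying Markov's inequality gives $\mathsf P[\sum_mY_m\le0]\le e^{-np_0\gamma^2/(4b^2)}$.

There are at most $4r^4$ choices of $(i,j,w,w')$. The test is therefore correct with probability at least $1-\delta$ once
$$n\ge\frac{4b^2}{\gamma^2p_0}\log\frac{4r^4}{\delta}.$$
Theorem 1 completes the proof. ∎
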